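# Minimizing *m*-term DNF formulas using *O*(*m*²) variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many variables of an $m$-term DNF formula matter when the formula is minimized, and prove four results.

**(a)** All but $2m(m-1)$ of the variables can be erased without changing the minimum number of terms. They can be found in polynomial time, and the bound is optimal up to a constant factor. Thus DNF minimization has a polynomial kernel. **(b)** Every minimum equivalent formula arises by discarding terms and rewriting each remaining term in at most $2m-2$ positions, which can be listed in advance. **(c)** For $k\ge14$, the largest minimal forbidden identification minors of $k$-term DNF have exactly $2^{k+1}$ variables, and there are exactly three of them. **(d)** The class of $k$-term DNF has certificates of non-membership of size $O(k^74^k)$.

The best earlier bounds known to us are $2\cdot3^m$ for (a) and $O(k^318^k)$ for (d). Both come from the twin reduction of Hellerstein and Raghavan.

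*Key words:* Disjunctive Normal Form, Logic Minimization, Kernelization, Identification Minors, Certificates.

## 1 Introduction

The *DNF size* $|f|$ of a Boolean function $f$ is the least number of terms in a DNF formula for $f$. Hellerstein and Raghavan [1] proved that the inequality $|f|>k$ always has a certificate whose size is independent of the number of variables. Their tool was the *twin* relation. Two variables of an irredundant formula are twins if they occur in the same terms, always with equal signs or always with opposite signs. All but two variables of a twin class can be erased without affecting DNF size. This leaves at most $2\cdot 3^m$ variables in a formula with $m$ terms.

### 1.1 Erasing variables

A formula can have exponentially many variables and no twins. Can its DNF size really depend on all of them?

We show that it cannot. Every $m$-term formula has a *core* of at most $2m(m-1)$ variables, and erasing all other variables preserves DNF size (Theorem 6). There are formulas with $\lfloor m^2/4\rfloor$ variables from which nothing can be erased, so the answer is $\Theta(m^2)$.

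### 1.2 A polynomial kernel

Deciding whether a given DNF formula has an equivalent one with at most $k$ terms is $\Sigma_2^p$-complete [2]. It is already coNP-hard for $k=1$, so we take the number $m$ of input terms as the parameter. (Parameters that count literals were studied by de Haan and Szeider [3].) The problem is usually solved as a set cover problem. Set cover has no kernel polynomial in the number of sets unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ [4].

Nevertheless, a core can be found with $m$ bipartite matching computations. This gives a kernel of $O(m^3)$ bits, to our knowledge the first of polynomial size. Any formula for the reduced function, optimal or not, lifts in polynomial time to a formula for the original function with no more terms.

### 1.3 How minimum formulas can differ

A monotone function has only one minimum DNF formula [5], whereas a general function can have exponentially many. We show that they are all close to any given $m$-term formula for the function. Each of their terms is a different term of that formula, altered within a prescribed set of at most $2m-2$ variables (Theorem 7).

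### 1.4 Forbidden minors and certificates

In [1], variables are removed by *identifying* them. For twins this is the same as erasing, but in general the two operations behave very differently. We determine exactly how far identification can go (Theorem 8), and then use cores to shorten certificates (Theorem 9). Figure 1 collects the bounds.

| Quantity | From twins [1] | This paper |
|---|---|---|
| Variables needed to preserve the size of an $m$-term DNF | at most $2\cdot3^m$ | $\Theta(m^2)$ |
| Variables in a largest minimal forbidden ID minor of $k$-term DNF | $2^{O(k)}$ | exactly $2^{k+1}$ for $k\ge14$ |
| Certificate size for $k$-term DNF | $O(k^318^k)$ | $O(k^74^k)$ |

Fig. 1. Earlier and new bounds

### 1.5 Related techniques

We use two classical ideas. The first is the variable-flipping argument behind a lemma of Blum and Rudich [6]. The second is the construction of autarkies [7] from matchings [8,9], which reduces the *tautology* problem to at most $m$ variables. That reduction discards terms and does not preserve DNF size. We use a separate autarky for each term and discard no term.

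Chen, Pires, Pitassi and Servedio [10] recently split a DNF formula into clusters, each a conjunction of literals times a formula on polynomially many variables. Their purpose is approximate property testing. The certificates of Hellerstein, Kletenik, Sellie and Servedio [11] depend on the number of variables, and apply when $|f|$ is much larger than $k$.

### 1.6 Organization of the paper

Definitions and three basic propositions are in Section 2. Cores are constructed in Section 3 and applied to $k$-term DNF in Section 4. Section 5 gives lower bounds.

## 2 Preliminaries

### 2.1 DNF formulas

A *term* is a set of literals on distinct variables, read as a conjunction, and $\mathrm{var}(T)$ is the set of variables of the term $T$. A DNF formula is a list of terms, possibly with repetitions. The constant function 1 has DNF size 1. An *implicant* of $f$ is a term satisfied only by positive assignments of $f$. It is *prime* if no proper subset is an implicant. A formula for $f$ is *minimum* if it consists of $|f|$ prime implicants.

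For an assignment $a$, we write $a_{\neg v}$ for $a$ with the variable $v$ flipped. For a term $\alpha$, we write $a[\alpha]$ for $a$ with the variables of $\alpha$ reset so as to satisfy $\alpha$.

Let $K(T,U)$ be the set of variables that occur with opposite signs in $T$ and $U$. The two terms are *consistent* if this set is empty, and *conflict* otherwise. A variable $v$ is a *pivot* of $T$ in a formula $F$ if $K(T,U)=\{v\}$ for some $U\in F$. We then call $U$ a *partner* for $v$. Distinct pivots have distinct partners, so a term of an $m$-term formula has at most $m-1$ pivots.

A family $S$ of terms *covers* a term $Q$ if each assignment satisfying $Q$ satisfies a member of $S$. The cover is *minimal* if no proper subfamily covers $Q$.

### 2.2 Shadows and minors

Let $W$ be a set of variables. We write $T^W$ for the set of literals of $T$ on variables in $W$. If $F$ represents $f$, then $F^W$ is the list of the terms $T^W$ for $T\in F$. It represents the *shadow* $f^W$, which is true on an assignment to $W$ iff $f$ is true on some extension of it. In particular $|f^W|\le|f|$.

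A *restriction* replaces a variable by a constant, and an *identification* replaces it by another variable. Neither increases DNF size. A function $f$ is a *minimal forbidden ID minor* of $k$-term DNF if $|f|>k$ and every identification of two of its variables gives a function of size at most $k$. This agrees with the definition in [1]. Throughout, $k\ge1$.

### 2.3 Certificates, universal sets

A *certificate* that $|f|>k$ is a set of assignments on which no formula with at most $k$ terms agrees with $f$. If such certificates of size $q$ always exist, then $k$-term DNF on $n$ variables is learnable with $O(qnk)$ membership and proper equivalence queries ([12,13]; see [1, Proposition 1]).

A set of assignments to $n$ variables is *$t$-universal* if it realizes every pattern on every set of at most $t$ variables. Random choice gives such a set of size $O(t2^t\log 2n)$.

### 2.4 Basic propositions on covers and autarkies

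**Proposition 1** *Suppose that $a$ satisfies exactly one term $T$ of a family $S$. If $v\in\mathrm{var}(T)$ and $a_{\neg v}$ satisfies a term of $S$, then $v$ is a pivot of $T$ in $S$.*

*Consequently, if $S$ is a minimal cover of $Q$ and $T\in S$, then $T$ is consistent with $Q$, and each variable in $\mathrm{var}(T)\setminus\mathrm{var}(Q)$ is a pivot of $T$ in $S$.*

**PROOF.** Let $a_{\neg v}$ satisfy $U\in S$. Then $U\ne T$, so $a$ falsifies $U$, and it does so only at $v$. Hence $K(T,U)=\{v\}$.

For the second statement, minimality gives an assignment $a$ that satisfies $Q$, $T$, and no other term of $S$. If $v\notin\mathrm{var}(Q)$, then $a_{\neg v}$ satisfies $Q$, and hence a term of $S$. □

A term $\alpha$ *touches* a term $U$ if they share a variable. It is an *autarky* for a formula if it conflicts with every term that it touches. In that case every term satisfied by $a[\alpha]$ is untouched, and so is also satisfied by $a$.

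**Proposition 2** *Let $T$ be a term of an $m$-term formula $F$. In polynomial time one can find a set $Y_T$ of at most $m-1$ variables outside $\mathrm{var}(T)$, and an autarky $\alpha_T$ for $F$, such that*

1. *$\mathrm{var}(\alpha_T)\subseteq Y_T$, and*
2. *$\mathrm{var}(U)\subseteq\mathrm{var}(T)\cup Y_T$ for each $U\in F$ untouched by $\alpha_T$.*

**PROOF.** Form a bipartite graph by joining each of the other $m-1$ terms to its variables outside $\mathrm{var}(T)$. Take a maximum matching, and let $Y_T$ be the set of matched variables. Let $L$ consist of the unmatched terms and all terms reachable from them by alternating paths. There is no augmenting path, so every variable adjacent to $L$ is matched to a term of $L$.

Each term of the graph outside $L$ is therefore matched to a variable not adjacent to $L$. Put into $\alpha_T$ the negation of its literal on that variable. Then $\alpha_T$ conflicts with all these terms, and touches neither $T$ nor any term of $L$. □

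We fix one choice of $Y_T$ and $\alpha_T$ for each term.

**Proposition 3** *Let $\alpha$ be an autarky for $F$, let $P$ be a term consistent with $\alpha$, and let $S\subseteq F$ be a minimal cover of $P$. Then $\alpha$ touches no term of $S$, and $S$ covers $P\setminus\alpha$. In particular, $\alpha$ is an autarky for any list of prime implicants of $F$.*

**PROOF.** Let $a$ satisfy $P\setminus\alpha$. Then $a[\alpha]$ satisfies $P$, and hence some $U\in S$. This $U$ is untouched and is satisfied by $a$. So the untouched terms of $S$ cover $P\setminus\alpha$, and hence $P$. By minimality they are all of $S$.

If $P$ is prime, it follows that $P\setminus\alpha=P$. So a prime implicant consistent with $\alpha$ is untouched. □

## 3 Cores of DNF formulas

We start with a short proof of a cubic bound. It holds over any alphabet, and so also applies to multiple-valued logic and to the Boolean rank of tensors.

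### 3.1 A simple cubic bound

A *box* in a finite product $\prod_v\Sigma_v$ is a nonempty set of the form $B=\prod_vB_v$. Let $\rho(A)$ be the least number of boxes whose union is $A$, and let $A^W$ be the projection of $A$ onto the coordinates in $W$.

**Theorem 4** *If $A$ is the union of a family $F$ of $m$ boxes, then $\rho(A^W)=\rho(A)$ for some set $W$ of at most $2m^3$ coordinates.*

**PROOF.** Let $D(Q,U)=\{v:Q_v\not\subseteq U_v\}$. We claim that if $U$ belongs to a minimal cover $S$ of a box $Q$, then $|D(Q,U)|<|S|$. Take a point $a\in Q\cap U$ that lies in no other member of $S$. For each $v\in D(Q,U)$, form a new point by changing $a_v$ to a value in $Q_v\setminus U_v$. Each new point lies in another member of $S$, and a box containing two of them would contain $a$. The claim follows.

For each ordered pair $T,U\in F$, put $2m$ elements of $D(T,U)$ into $W$, or all of them if there are fewer. Let $G$ be a smallest family of boxes with union $A^W$, so $|G|\le\rho(A)\le m$. For $P\in G$, choose $S_P\subseteq F$ whose projections minimally cover $P$. Extend $P$ to $\hat P$ by setting
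$$\hat P_v=\bigcap_{U\in S_P}U_v\qquad(v\notin W).$$
Then $\hat P\subseteq A$.

Now let $T\in F$, let $P$ belong to a minimal cover of $T^W$ by members of $G$, and let $U\in S_P$. The set $D(T,U)\cap W$ is contained in $D(T^W,P)\cup D(P,U^W)$, so it has fewer than $2m$ elements. By the choice of $W$, we have $D(T,U)\subseteq W$. Hence $T_v\subseteq\hat P_v$ for all $v\notin W$. The sets $\hat P$ therefore cover $T$, and $\rho(A)\le|G|$. □

### 3.2 Cores of quadratic size

The proof above keeps $2m$ variables for each pair of terms. We now keep only two for each pair, together with $m-1$ for each single term.

A set $W$ of variables is a *core* of $F$ if the following hold.

- **(C1)** $Y_T\subseteq W$ for every $T\in F$.
- **(C2)** For every ordered pair $U,T\in F$, either $K(U,T)\subseteq W$, or $K(U,T)\cap W$ has at least two elements, one of which is not a pivot of $U$ in $F$.

**Lemma 5** *An $m$-term formula has a core of at most $2m(m-1)$ variables, which can be found in polynomial time.*

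**PROOF.** Condition (C1) costs at most $m(m-1)$ variables. For each unordered pair $\{U,T\}$, keep all of $K(U,T)$ if it has at most two elements. Otherwise keep two of its elements, including a non-pivot of $U$ if there is one and a non-pivot of $T$ if there is one. This gives (C2) with at most $m(m-1)$ further variables. □

**Theorem 6** *Let $F$ represent $f$, and let $W$ be a core of $F$. Then $|f^W|=|f|$. Moreover, any DNF formula $G$ for $f^W$ can be converted in polynomial time into a DNF formula for $f$ with no more terms.*

**PROOF.** It suffices to prove the second statement. Write $\mathrm{out}(T)=T\setminus T^W$. By (C1), each $\alpha_T$ is an autarky for $F^W$, and it touches $U^W$ iff it touches $U$. By (C2), if $K(U,U')\cap W=\{v\}$ then $K(U,U')=\{v\}$. So every pivot of $U^W$ in $F^W$ is a pivot of $U$ in $F$.

Say that $P\in G$ *serves* $T\in F$ if $P$ is consistent with the term $T\cup\alpha_T$. As long as some $P$ serves some $T$ and is touched by $\alpha_T$, replace $P$ by $P\setminus\alpha_T$. By Proposition 3, $G$ still represents $f^W$. Each step removes a literal, so this takes polynomial time.

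For each $P\in G$ that serves at least one term, define
$$\hat P\;=\;P\;\cup\bigcap_{T\text{ served by }P}\mathrm{out}(T).$$
We show that the disjunction of these terms represents $f$.

*Every positive assignment of $f$ satisfies some $\hat P$.* Let $a$ satisfy $T\in F$. Then $a[\alpha_T]$ satisfies $T\cup\alpha_T$. Since $G$ represents $f^W$, this assignment satisfies some $P\in G$, and that $P$ serves $T$. As $\alpha_T$ does not touch $P$, the assignment $a$ satisfies $P$ too. It also satisfies $\mathrm{out}(T)$, and hence $\hat P$.

*Every $\hat P$ is an implicant of $f$.* Choose $S\subseteq F$ so that $S^W$ is a minimal cover of $P$. Let $U\in S$, and let $T$ be any term served by $P$. We claim that
$$\mathrm{out}(U)\subseteq\mathrm{out}(T).\tag{1}$$

Since $P$ is consistent with $\alpha_T$, Proposition 3 shows that $\alpha_T$ does not touch $U$. By Proposition 2 and (C1), every variable of $U$ outside $W$ occurs in $T$.

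It remains to compare signs. Let $v\in K(U,T)\cap W$. The term $P$ is consistent with both $U^W$ and $T$, so $v\notin\mathrm{var}(P)$. By Proposition 1, $v$ is a pivot of $U^W$, and hence of $U$. Thus $K(U,T)\cap W$ consists entirely of pivots of $U$. By (C2), $K(U,T)\subseteq W$, which proves (1).

By (1), $\hat P$ contains $\mathrm{out}(U)$ for every $U\in S$. An assignment satisfying $\hat P$ satisfies $U^W$ for some $U\in S$, and therefore satisfies $U$. □

**Corollary 1** *DNF minimization, parameterized by the number $m$ of input terms, has a kernel with $m$ terms and at most $2m(m-1)$ variables, and hence with $O(m^3)$ bits.*

### 3.3 Locating all minimum formulas

For $T\in F$, let $X_T$ consist of $Y_T$ and the pivots of $T$ in $F$. If $F$ has $m$ terms, then $|X_T|\le2m-2$. Call a term $P$ a *variant* of $T$ if $P$ and $T$ have the same literals on the variables outside $X_T$.

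**Theorem 7** *Let $F$ be any DNF formula for $f$, and let $G$ be any minimum DNF formula for $f$. There is an injection $\pi:G\to F$ such that each $P\in G$ is a variant of $\pi(P)$.*

**PROOF.** For $A\subseteq G$, let $\Gamma(A)$ be the family of terms of $F$ that have a variant in $A$. We show that $H=(G\setminus A)\cup\Gamma(A)$ represents $f$. Since $G$ is minimum, this gives $|\Gamma(A)|\ge|A|$, and Hall's theorem supplies $\pi$.

All terms of $H$ are implicants of $f$. Suppose some positive assignment of $f$ falsifies $H$. Among such assignments, choose $a$ to satisfy as few terms of $F$ and $G$ as possible. It satisfies some $P\in G$, necessarily in $A$. Take a minimal cover $S\subseteq F$ of $P$, and a term $T\in S$ satisfied by $a$.

By Proposition 3, $\alpha_T$ is an autarky for both $F$ and $G$. So every term of these formulas satisfied by $a[\alpha_T]$ is satisfied by $a$, and $a[\alpha_T]$ falsifies $H$. It is also positive, since it satisfies $T$. By the choice of $a$, the two assignments satisfy the same terms. In particular, $P$ is consistent with $\alpha_T$.

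By Propositions 3 and 2, all variables occurring in $S$ lie in $\mathrm{var}(T)\cup Y_T$. Since $P$ is prime, each of its variables occurs in $S$. Thus $\mathrm{var}(P)\setminus\mathrm{var}(T)\subseteq Y_T$. By Proposition 1, $P$ and $T$ are consistent, and $\mathrm{var}(T)\setminus\mathrm{var}(P)$ consists of pivots of $T$.

Hence $P$ is a variant of $T$, and $T\in\Gamma(A)$. Then $a$ satisfies $H$, a contradiction. □

## 4 Forbidden minors and certificates for *k*-term DNF

### 4.1 The largest minimal forbidden ID minors

Given a set $C\subseteq\{0,1\}^m$, form a matrix whose columns are the words of $C$. Let $f_C$ be the function of $|C|$ variables whose positive assignments are the rows of this matrix.

**Theorem 8** *A minimal forbidden ID minor of $k$-term DNF has at most $2^{k+1}+72k^2$ variables. If $k\ge14$, it has at most $2^{k+1}$ variables, and up to permutation of variables exactly three functions attain this bound. They are the functions $f_C$ in which $C$ is*

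1. *the set of all words of length $k+1$,*
2. *the set of words of length $k+2$ and even weight, or*
3. *the set of words of length $k+2$ and odd weight.*

**PROOF.** We use the following observation twice. If every two terms of a formula conflict in at least two variables, then its DNF size equals its number of terms. Indeed, the terms are then the connected components of the set of positive assignments in the hypercube, and each implicant lies within one component.

In each of the three listed matrices, any two rows differ in $2^k\ge2$ places, so $|f_C|=m>k$. Any two columns differ in at least $m-k$ places, so any identification leaves at most $k$ positive assignments. Hence all three functions are minimal forbidden ID minors. They are distinguished by the number of rows and by the presence of a zero column.

Now let $f$ be any minimal forbidden ID minor with $n\ge3$ variables. Let $F$ be a minimum formula for $f$, with $m$ terms. Every assignment gives equal values to two of the first three variables. There are six ways to choose the pair and the common value, and on each resulting subcube $f$ needs at most $k$ terms. So $m\le6k$, and $F$ has a core $W$ with $|W|\le72k^2$.

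The *column* of a variable is the word in $\{0,1,*\}^F$ recording whether it is negated, unnegated or absent in each term. Let $d(u,v)$ be the number of terms that contain $u$ and $v$ with opposite signs. These are the terms that vanish when $u$ and $v$ are identified.

Let $u,v\notin W$ be distinct, and let $g$ result from identifying them. Then $|g^W|\le|g|\le k$. Adding the shadows of the vanished terms to a formula for $g^W$ gives a formula for $f^W$. By Theorem 6, $|f^W|=m$, and so
$$d(u,v)\ge m-k.\tag{2}$$

Let $I$ be any family of $k+1$ terms of $F$. The entries of a column on $I$ describe a subcube of $\{0,1\}^I$. Only $m-k-1$ terms lie outside $I$, so variables obeying (2) have disjoint subcubes. Hence $n-|W|\le2^{k+1}$, which is the first bound.

Suppose now that $k\ge14$ and $n\ge2^{k+1}$. Since $2^k\ge72k^2+3$, at least $2^k+3$ variables lie outside $W$. Take two terms $T,U$, and choose $I$ to contain both. If $v\notin K(T,U)$, the subcube of $v$ contains a point whose $T$ and $U$ coordinates are equal. There are only $2^k$ such points, so $|K(T,U)|\ge3$.

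Therefore, after *any* two variables $u,v$ are identified, the surviving terms conflict pairwise in at least two variables. By the observation, the resulting function has size $m-d(u,v)$. So (2) holds for all pairs of variables, and for every $I$ all $n$ subcubes are disjoint. It follows that $n=2^{k+1}$ and that no column contains a $*$. Thus $f=f_C$, where $C$ has $2^{k+1}$ words of length $m$ at pairwise distance at least $m-k$.

- If $m=k+1$, then $C$ contains all words.
- If $m=k+2$, then $C$ is an independent set containing half of the hypercube. By counting, every edge has exactly one end in $C$, so $C$ is a parity class.
- If $m\ge k+3$, keep any $k+3$ coordinates. The words remain at distance at least 3, so the balls of radius 1 around them are disjoint. This is impossible, since $2^{k+1}(k+4)>2^{k+3}$. □

### 4.2 Shorter certificates

As in [1], the certificate is assembled from universal sets. The core lets us use only polynomially many of them.

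**Theorem 9** *If $|f|>k$, then this fact has a certificate of size $O(k^74^k)$.*

**PROOF.** A certificate for a restriction or identification of $f$ gives one of the same size for $f$, by filling in the removed variable. So we may assume that every restriction and every identification of $f$ has size at most $k$. Splitting on one variable gives $|f|\le2k$, and Theorem 8 shows that $f$ has $2^{O(k)}$ variables.

Let $W$ be a core of size $O(k^2)$ of a minimum formula for $f$. Let $W^+$ be $W$ together with one further variable, if there is one.

For each literal $u$ on $W^+$, fix a formula $F_u$ for $f\wedge u$ with at most $k$ terms, all containing $u$. For $T\in F_u$ and $Z\subseteq W$ with $|Z|\le1$, obtain $C(T,Z)$ from $T$ by deleting its literals on $Z$ and on its pivots in $F_u$. For any term $C$, let $\mathcal U(C)$ be a set of assignments that satisfy $C$ and form a $2k$-universal set on the other variables.

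Let $A$ consist of all the sets $\mathcal U(T)$, all the sets $\mathcal U(C(T,Z))$, and one negative assignment of $f$. There are $O(k^5)$ sets, each of size $O(k^24^k)$.

Suppose that a formula $H$ with at most $k$ terms agrees with $f$ on $A$. If an assignment satisfying $T\in F_u$ falsified $H$, then at most $k$ of its values would suffice to falsify $H$, and some member of $\mathcal U(T)$ would share them. (This test is from [14].) Hence $H$ is true on all positive assignments of $f$. Discard terms until $H$ is minimal with this property. It remains false on the negative assignments in $A$.

By Theorem 6, $|f^W|>k$. So there is a term $P\in H$ such that $P^W$ is not an implicant of $f^W$. Choose a positive assignment $x$ of $f$ that satisfies $P$ and no other term of $H$. Change $x$ on $W$ so that it satisfies $P^W$ and falsifies $f^W$, and call the result $y$. Then $y$ satisfies $P$, and $f(y)=0$.

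The assignments $x$ and $y$ agree outside $W$ and on $\mathrm{var}(P)$. Also $P$ is nonempty, because $A$ contains a negative assignment. So $x$ and $y$ satisfy a common literal $u$ on $W^+$.

Let $Q$ be the term consisting of all literals satisfied by both $x$ and $y$. Let $S\subseteq F_u$ be a minimal family such that every positive assignment satisfying $Q$ satisfies a term of $S$. Choose $T\in S$ satisfied by $x$. By minimality, some assignment $x'$ satisfies $Q$, $T$, and no other term of $S$.

*Case 1: $f(x'_{\neg z})=0$ for some $z\in\mathrm{var}(T)\setminus\mathrm{var}(Q)$.* Then $z\in W$. Put $y^*=x'_{\neg z}$ and $C=C(T,\{z\})$.

*Case 2: there is no such $z$.* By Proposition 1, every variable in $\mathrm{var}(T)\setminus\mathrm{var}(Q)$ is a pivot of $T$. Put $y^*=y$ and $C=C(T,\emptyset)$, so that $C\subseteq Q$.

In both cases $y^*$ is a negative assignment satisfying $P$ and $C$. Moreover $u\in C$, and each literal of $P\cap(T\setminus C)$ is on a pivot of $T$. Let $r$ be the number of these literals. We mark three groups of variables.

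1. The variables of $P\setminus T$. Flipping one of them in $x$ keeps $T$ true, and hence keeps $H$ true. By Proposition 1 they are pivots of $P$ in $H$, so there are at most $k-1$.
2. The $r$ variables of $P\cap(T\setminus C)$. Their partners are $r$ distinct terms of $F_u$, each of which conflicts with $P$.
3. For each of the at most $k-r$ other terms of $F_u$, one variable at which $y^*$ falsifies it.

Fewer than $2k$ variables are marked, so some $b\in\mathcal U(C)$ agrees with $y^*$ on all of them. Then $b$ satisfies $P$ and $u$, and falsifies every term of $F_u$. Thus $b\in A$, $H(b)=1$ and $f(b)=0$, a contradiction. □

**Corollary 2** *The class of $k$-term DNF formulas on $n$ variables can be learned with $O(nk^84^k)$ membership and proper equivalence queries.*

The corresponding bound in [1] is $O(nk^418^k)$.

## 5 Lower bounds

### 5.1 The number of variables

For monotone formulas, erasing variables without losing terms amounts to thinning a completely separating set system. The quantity $\lfloor m^2/4\rfloor$ is known from that setting [15]. We include the example so that tightness can be checked directly.

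**Proposition 10** *For every $m\ge4$ there is a function of DNF size $m$ on $\lfloor m^2/4\rfloor$ variables whose size drops when any variable is erased or restricted.*

**PROOF.** Arrange the variables in a $\lfloor m/2\rfloor\times\lceil m/2\rceil$ matrix. Let $A_i$ be the conjunction of row $i$, and let $B_j$ be the conjunction of all variables outside column $j$. None of these $m$ monotone terms contains another, so their disjunction has size $m$ [5]. Erasing the variable in position $(i,j)$, or setting it to 1, makes $A_i$ a subset of $B_j$. Setting it to 0 removes $A_i$. □

**Corollary 3** *Every function with $|f|>k$ can be reduced, by restrictions and shadows, to a function of size greater than $k$ on fewer than $8k^2$ variables. For $k\ge3$, as many as $\lfloor(k+1)^2/4\rfloor$ variables may be necessary.*

**PROOF.** Restrict variables for as long as the size stays above $k$. The result has size at most $2k$. Now apply Lemma 5 and Theorem 6. The second statement follows from Proposition 10. □

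The next example shows that Theorem 7 is also tight up to a constant factor.

**Proposition 11** *For $s\ge2$ and $m=3s$, some function of size $m$ has two minimum formulas with the following property. Under any bijection between their terms, at least $m^2/9$ variables are places of disagreement for some matched pair. In particular, some pair disagrees on at least $m/9$ variables.*

**PROOF.** Use variables $g,e$ and an $s\times s$ matrix $z$. Let the term $C_j$ say that column $j$ is all ones. Let $O_i$ say that $z$ is all ones outside row $i$. Let $R_i$ say, in addition to $O_i$, that row $i$ is zero. Consider
$$\bigvee_j gC_j\vee\bigvee_i\bar gR_i\vee\bigvee_i eR_i
\qquad\text{and}\qquad
\bigvee_j gC_j\vee\bigvee_i\bar gR_i\vee\bigvee_i egO_i .$$
They are equivalent, because $R_i$ implies $O_i$, and a matrix satisfying $O_i$ satisfies $R_i$ or some $C_j$.

Call a matrix *bad* if it satisfies no $C_j$ and no $R_i$. The function is false on bad matrices. It is also false when $g=0$ and no $R_i$ holds, and when $(g,e)=(1,0)$ and some $R_i$ holds. Removing any literal from any displayed term admits an assignment of one of these kinds, so all the terms are prime.

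Take the following $3s$ positive assignments: $(g,e)=(1,0)$ with the ones of $z$ forming exactly one column, and $g=e$ with $z$ satisfying some $R_i$. If two of them have different matrices, the entrywise minimum of those matrices is bad. If they have the same matrix, the subcube they span contains the negative assignment with $(g,e)=(1,0)$. So no implicant is satisfied by two of them, and both formulas are minimum.

Finally, each of the $s^2$ literals $\bar z_{ij}$ occurs twice in the first formula and once in the second. □

### 5.2 The number of bits

Jansen and Pieterse [16] proved the following for every $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time algorithm maps Dominating Set instances on $s$ vertices to equivalent instances, of any problem, with $O(s^{2-\epsilon})$ bits.

**Proposition 12** *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, DNF minimization has no kernel of $O(m^{2-\epsilon})$ bits for any $\epsilon>0$.*

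**PROOF.** Given a graph on $s$ vertices and a bound $r$, use one variable per vertex to say whether it is chosen. For each vertex, include a term saying that it is not dominated. Take a circuit with $O(s)$ gates of fan-in at most two that tests whether more than $r$ vertices are chosen [17]. Give each gate a variable and $O(1)$ terms saying that its value is wrong. Include the output variable as a term.

This formula has $O(s)$ terms, is satisfiable, and is a tautology iff there is no dominating set of size at most $r$. Add a term consisting of one new variable. The result is true on more than half of all assignments, so it has size at most 1 iff the earlier formula is a tautology. A kernel of $O(m^{2-\epsilon})$ bits would therefore give the excluded compression. □

We do not know where between $m^2$ and $m^3$ the optimal number of bits lies. The best constant in the $\Theta(m^2)$ bound on variables, which is between $1/4$ and $2$, also remains open.
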